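# The Bernstein estimator of the copula density under long memory: when ranks beat known marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data, the Bernstein estimator of a copula density has the same limit law whether the marginals are known or estimated. We show that under long memory the two versions can differ by a power of the sample size, in favor of the estimated marginals. We consider bivariate series whose conditional density depends smoothly on a linear state process with enough moments and with covariances of order $k^{-D}$, $0<D<1$. We find the pointwise limit laws of both versions for orders $n^\gamma\le m\le n^{1-\gamma}$.

Suppose that a shift of the state changes only the marginals, as it does for linear processes and stochastic volatility models. Then ranking removes the error of order $n^{-D/2}$. What remains is the classical Gaussian term and, for $D<1/2$, an independent term of Rosenblatt type and order $n^{-D}$. Under the usual condition on the first derivatives of the copula, the empirical copula then converges at rate $n^{-D}$ for $D<1/2$ and $n^{-1/2}$ for $D>1/2$. For location–scale models with a nondegenerate Gaussian state independent of the noise, the rate $n^{-D}$ cannot be improved in a local minimax sense, even if the marginals are known.

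*AMS subject classifications:* primary 62G07, 62M10; secondary 62G20, 62H05.

*Keywords:* Bernstein estimator; Copula density; Empirical copula; Long memory; Rosenblatt distribution.

## 1. Introduction

Copulas are estimated from ranks because the marginals are unknown. Janssen, Swanepoel and Veraverbeke [12] proved that, for independent observations, this has no first-order effect on the Bernstein estimator of the copula density: its limit law is the one obtained with known marginals in [16,3]. Their aim was a theorem that applies to real data. Copulas are often fitted to hydrological series and financial returns, which show long memory in level or in volatility. We show that for such data the estimation of the marginals can change both the rate and the limit law.

We first fix the notation. Let $X_t=(X_{t1},X_{t2})$ be stationary, with distribution function $H$, density $h$, marginals $F_1,F_2$, copula $C$ and copula density $c$. Write $F(x)=(F_1(x_1),F_2(x_2))$, and similarly $F^{-1}$. Let $H_n$ and $F_n$ be the empirical versions based on $X_1,\dots,X_n$, and put
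$$C_n=H_n\circ F_n^{-1},\qquad C_n^0=H_n\circ F^{-1}.$$
Let $P_{m,k}(s)=\binom mk s^k(1-s)^{m-k}$. For a function $G$ on $[0,1]^2$, let $G(R_{k\ell})$ be its increment over the cell $R_{k\ell}=(\frac km,\frac{k+1}m]\times(\frac\ell m,\frac{\ell+1}m]$, and set
$$\mathcal B_mG(u)=m^2\sum_{k,\ell=0}^{m-1}G(R_{k\ell})P_{m-1,k}(u_1)P_{m-1,\ell}(u_2).\tag{1}$$
The rank-based Bernstein estimator is $c_{m,n}=\mathcal B_mC_n$. The version with known marginals is $c^0_{m,n}=\mathcal B_mC^0_n$. Both are centered at $b_m=\mathcal B_mC$. The conclusion of [12] is
$$\Big(\frac nm\Big)^{1/2}\{c_{m,n}(u)-b_m(u)\}\xrightarrow{d}N(0,\sigma^2(u)),\qquad \sigma^2(u)=\frac{c(u)}{4\pi\sqrt{u_1(1-u_1)u_2(1-u_2)}}.\tag{2}$$

We consider the model
$$X_t=g(Z_t,\varepsilon_t),\qquad Z_t=\sum_{k\ge1}A_k\eta_{t-k}\in\mathbb R^r .$$
The pairs $(\varepsilon_t,\eta_t)$ are i.i.d., with arbitrary dependence between $\varepsilon_t$ and $\eta_t$. The matrices $A_k$ decay like $k^{-(1+D)/2}$, so that the covariances of the state $Z_t$ decay like $k^{-D}$. Each coordinate may be observed through an unknown strictly increasing transformation, since this changes neither the copula nor the estimators.

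Let $p_z$ be the density of $g(z,\varepsilon_0)$. A permanent shift of the state by $z$ gives the stationary density $h_z=E\,p_{z+Z_0}$, with distribution function $H_z$, marginals $F_z$ and copula $C_z$. The relevant condition is

**(M)** $C_z=C$ for all $z$ in a neighborhood of $0$.

It holds in every *location–scale model*, by which we mean that $r=2$ and that each coordinate has one of the forms
$$X_{tj}=Z_{tj}+\varepsilon_{tj}\qquad\text{or}\qquad X_{tj}=e^{Z_{tj}}\varepsilon_{tj}.$$
These models include non-Gaussian bivariate FARIMA processes (take $\varepsilon_t=A_0\eta_t$) and long-memory stochastic volatility [4], with or without leverage. Under (M) and the regularity conditions stated below, we obtain the following comparison.

| | Known marginals | Ranks |
|---|---|---|
| Error for $C$ ($D\ne1/2$) | $n^{-D/2}$ | $n^{-\min(D,1/2)}$ |
| Error for $c$, with $m\asymp n^{1/3}$ | $n^{-\min(D/2,1/3)}$ | $n^{-\min(D,1/3)}$ |
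| (2) holds for $m\sim n^\alpha$, $0<\alpha<1$, if | $\alpha>1-D$ | $\alpha>1-2D$ |

We also identify the limit laws and prove a lower bound of order $n^{-D}$. For comparison, with independent data ranks can improve the variance of the empirical copula, but only by a constant factor [9].

The closest earlier work concerns first-order limits under long memory: see [1] for known marginals and [5,18] for empirical copula processes. Under (M), the first-order limit for $C_n$ is identically zero, so it determines neither the rate nor the law. For univariate long-memory data it is known that estimating a mean can cancel the leading term [2,13], and that shift-invariant statistics can have limits of the form "Rosenblatt minus squared Gaussian" [14]. Our cancellation is of the same kind, with the two unknown marginals as nuisance parameters. The competition between a local Gaussian term and a long-memory term is known for kernel density estimators [7,22]. We use the martingale decomposition of [22] and expansions of the type developed in [11,21].

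The main additional difficulty is that the sample quantiles have errors of order $n^{-D/2}$, which may be far larger than the smoothing window $m^{-1/2}$. The rank-based estimator and its known-marginal version then use essentially disjoint sets of observations. We handle this with a martingale central limit theorem at a random, nonadapted location.

Section 2 treats the density estimator and Section 3 the empirical copula. Section 4 discusses the order $m$ and proves the lower bound. Four lemmas are proved in the Appendix.

## 2. Asymptotic distribution of the Bernstein estimator of the copula density

Fix an almost everywhere positive probability density $\varrho$ on $\mathbb R^2$, and a compact rectangle $J=J_1\times J_2$ with nonempty interior. For integrable $f$, let $If(x)=\int_{y\le x}f(y)\,dy$, with marginals $I_1f$ and $I_2f$. Let $\mathcal H$ be the Hilbert space with norm
$$\|f\|^2=\int \frac{f^2}{\varrho}+\|If\|^2_{W^6(J)}+\sum_{j=1}^2\|I_jf\|^2_{W^6(J_j)},$$
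where $W^6$ is the $L^2$ Sobolev space of order six. The letter $K$ denotes a generic constant. The Cauchy–Schwarz and Sobolev inequalities give
$$\int_E|f|\le\|f\|\Big(\int_E\varrho\Big)^{1/2},\qquad \|If\|_{C^4(J)}+\sum_j\|I_jf\|_{C^4(J_j)}\le K\|f\|.\tag{3}$$

Let $0<D<1$ and $\beta=(1+D)/2$. We assume the following.

**(A1)** $k^\beta A_k\to A\neq0$. The vector $\eta_0$ has mean zero and identity covariance, and $E|\eta_0|^p<\infty$ for $p=\max(10,2/D)$.

**(A2)** The map $z\mapsto p_z$ is three times continuously differentiable from $\mathbb R^r$ to $\mathcal H$. It and these derivatives have norm at most $K(1+|z|)^2$. Each $p_z$ is positive on $J$ and almost everywhere on $\mathbb R^2$. The functions $z\mapsto I_jp_z(x)$ are Lipschitz, uniformly in $x\in J_j$.

To describe the limits, let $B$ be a two-sided standard Brownian motion of the dimension of $\eta_0$. Define the Gaussian vector
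$$N=A\int_{\mathbb R}\Big\{\int_0^1(t-s)_+^{-\beta}dt\Big\}dB(s).$$
For $D<1/2$, define the Rosenblatt matrix $\Lambda$ by a double Wiener–Itô integral, and the matrix $\Xi$, by
$$\Lambda=A\Big[\iint\Big\{\int_0^1(t-s)_+^{-\beta}(t-s')_+^{-\beta}dt\Big\}dB(s)\,dB(s')^{\top}\Big]A^{\top},\qquad \Xi=\Lambda-NN^{\top}.$$

Superscripts such as $C^{(j)}$ denote derivatives in $u$. The symbol $\partial_a$ denotes the derivative in $z_a$ at $z=0$, so that $\partial_aH=\partial H_z/\partial z_a|_{z=0}$. For the distribution function $G$ of a signed measure, with marginals $G_1,G_2$, put
$$\mathcal DG(u)=G(x)-\sum_{j=1}^2C^{(j)}(u)G_j(x_j),\qquad x=F^{-1}(u).$$
This is the linear map that appears in Stute's representation [19]. Finally, let
$$\Psi_0=\sum_aN_a(\partial_aH)\circ F^{-1},\qquad \Psi_1=\sum_aN_a\,\mathcal D\partial_aH,\qquad \Psi_2=\frac12\sum_{a,b}\Xi_{ab}\,\mathcal D\partial_a\partial_bH .$$

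**Theorem 1.** *Assume (A1) and (A2). Let $F^{-1}(u)$ be interior to $J$, and let $n^\gamma\le m\le n^{1-\gamma}$ for some $\gamma>0$. Let $W$ be standard normal and independent of $B$.*

*(a) We have*
$$c_{m,n}(u)-b_m(u)=(m/n)^{1/2}\sigma(u)W_n+n^{-D/2}V_n,\qquad (W_n,V_n)\xrightarrow{d}\big(W,\Psi_1^{(1,2)}(u)\big).$$
*The same holds for $c^0_{m,n}$, with $\Psi_0$ in place of $\Psi_1$.*

*(b) Assume also (M). Then $\Psi_1^{(1,2)}(u)=0$. If $D\ge1/2$, then (2) holds. If $D<1/2$, then*
$$c_{m,n}(u)-b_m(u)=(m/n)^{1/2}\sigma(u)W_n+n^{-D}V_n',\qquad (W_n,V'_n)\xrightarrow{d}\big(W,\Psi_2^{(1,2)}(u)\big).$$

**Remark 1.** In a location–scale model, (A2) is a condition on the noise alone. Use the variable $s_j=x_j$ for a location coordinate, and $s_j=\log|x_j|$ on each half-line for a scale coordinate. Suppose that in these variables $\varepsilon_0$ has a positive density whose derivatives of order at most eight are square integrable against $(1+|s|^2)^2ds$. Nonsingular normal laws qualify, and so do Student laws with at least two degrees of freedom.

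Take $\varrho\propto(1+|s|^2)^{-2}$ in these variables. The state acts by translation, which has norm at most $2(1+|z|^2)$ on the weighted space, and the marginal densities in $s$ are bounded. Hence (A2) holds for every $J$ that avoids $x_j=0$ in the scale coordinates.

**Remark 2.** Assume (M), and let $q_j\in\mathbb R^r$ have entries $\partial_aF_j(x_j)$. Differentiating $H_z=C\circ F_z$ once and twice in $z$ gives, in the interior of $F(J)$,
$$\Psi_0=\sum_jC^{(j)}q_j^\top N,\qquad \Psi_1=0,\qquad \Psi_2=\frac12\sum_{j,k}C^{(j,k)}\,q_j^\top\Xi\,q_k .\tag{4}$$
Thus the gradient of the copula governs the error with known marginals, and its Hessian governs the error with ranks.

Suppose that $A$ has rank $r$ and that $\Theta\ne0$ is symmetric. Then $\operatorname{tr}(\Theta\Xi)$ is a constant plus a nonzero double Wiener–Itô integral, so it is nondegenerate and non-Gaussian. Indeed, its kernel is $A^\top\Theta A$ times the covariance of $(t-s)_+^{-\beta}$ and $(t-s')_+^{-\beta}$ for $t$ uniform on $[0,1]$, and this covariance is positive for $s,s'<0$.

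In the models of Remark 1 with $\operatorname{rank}A=2$, it follows that $\Psi_0(u)$ and $\Psi_2(u)$ are nondegenerate at all the points considered. So is $\Psi_2^{(1,2)}(u)$ whenever $\partial_1\partial_2h(F^{-1}(u))\ne0$. For example, in a Gaussian location model with unit variances and correlation $\rho$,
$$\Psi_2^{(1,2)}(u)=\frac{\partial c_\rho(u)}{\partial\rho}\Big\{\Xi_{12}-\frac\rho2(\Xi_{11}+\Xi_{22})\Big\}.$$

**Proof of Theorem 1.** Let $\mathcal F_t=\sigma\{(\varepsilon_s,\eta_s):s\le t\}$. Given $\mathcal F_{t-1}$, the vector $X_t$ has density $p_{Z_t}$. Put
$$\tilde h_n=\frac1n\sum_{t=1}^np_{Z_t},\qquad \bar Z_n=\frac1n\sum_{t=1}^nZ_t,\qquad Q_n=\frac1n\sum_{t=1}^nZ_tZ_t^\top-EZ_0Z_0^\top .$$
Let $\tilde H_n,\tilde F_n,\tilde C_n,\tilde c_n$ be the distribution function, marginals, copula and copula density of $\tilde h_n$. Let $M_n=H_n-\tilde H_n$, with marginals $M_{nj}$. We identify distribution functions with their measures. The symbols $\tilde O$ and $\tilde O_P$ allow an extra power of $\log n$.

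*Step 1: localization.* Let $\mathcal U_n=\{v:|v_j-u_j|\le m^{-1/2}\log n,\ j=1,2\}$, and let $\mathcal B'$ be the sum (1) restricted to the cells contained in $\mathcal U_n$. By Hoeffding's inequality for the binomial law, replacing $\mathcal B_m$ by $\mathcal B'$ changes $c_{m,n}(u)$, $c_{m,n}^0(u)$ and $b_m(u)$ by less than any negative power of $n$.

The restricted weights $mP_{m-1,k}(u_j)$ are unimodal in $k$, with maximum $O(m^{1/2})$. Summation by parts therefore gives $|\mathcal B'G|\le Km\sup_{\mathcal U_n}|G|$. Moreover, $\mathcal B'$ annihilates functions of one variable.

Call a random function on $\mathcal U_n$ *negligible* if it is the sum of a function of $v_1$, a function of $v_2$, and a term that is uniformly $o_P((mn)^{-1/2})$. For such a function, $\mathcal B'G=o_P((m/n)^{1/2})$.

*Step 2: the long-memory term.* For a density $f$ near $h$ in $\mathcal H$, the copula density $c[f]$ is $f$ divided by its marginal densities, evaluated at its marginal quantiles. By (3) and positivity on $J$, the corresponding copula has uniformly bounded derivatives up to order four near $u$. Taylor's formula gives, uniformly near $u$ and for densities $f,f^*$ near $h$,
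$$c[f]-c[f^*]=\{\mathcal DI(f-f^*)\}^{(1,2)}+O\big(\|f-f^*\|\,(\|f-h\|+\|f^*-h\|)\big).\tag{5}$$

The quantity $\mathcal B'(\tilde C_n-C)$ is an average of $\tilde c_n-c$ over $\mathcal U_n$, with nonnegative weights whose total tends to one. Apply (5) with $f=\tilde h_n$ and $f^*=h$. Lemmas 1 and 2 give
$$\mathcal B'(\tilde C_n-C)=\sum_a\bar Z_{na}(\mathcal D\partial_aH)^{(1,2)}(u)+o_P(n^{-D/2}).\tag{6}$$

Under (M) we may instead take $f^*=h_{\bar Z_n}$, whose copula equals $C$ with probability tending to one. For $D<1/2$, Lemma 2 then gives
$$\mathcal B'(\tilde C_n-C)=\frac12\sum_{a,b}(Q_n-\bar Z_n\bar Z_n^\top)_{ab}\,(\mathcal D\partial_a\partial_bH)^{(1,2)}(u)+o_P(n^{-D}).\tag{7}$$
For $D\ge1/2$, the same lemma and $m\ge n^\gamma$ show that the left side is $o_P((m/n)^{1/2})$.

*Step 3: the random location of the window.* Put $x^0=F^{-1}(u)$ and $\tau=\tilde F_n^{-1}(u)-x^0$. We regard $\tau$ as a function of the path $(Z_1,\dots,Z_n)$. Let $\mathcal G_n$ be the set of paths for which
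$$|\tau_j|\le n^{-D/4},\qquad \min_{J_j}\tilde F_{nj}'\ge\tfrac12\min_{J_j}F_j',\qquad j=1,2 .$$
Since $\|\tilde h_n-h\|=O_P(n^{-D/2})$, the probability of $\mathcal G_n$ tends to one.

By the last condition in (A2), $\tau$ is Lipschitz on $\mathcal G_n$ for the distance $n^{-1}\sum_t|z_t-z_t'|$, with a constant independent of $n$. Redefine each $\tau_j$ outside $\mathcal G_n$ by a Lipschitz extension, truncated at $\pm n^{-D/4}$. Let $\tau^{(t)}$ be the value of $\tau$ when $\eta_t$ is replaced by $0$. Then
$$|\tau-\tau^{(t)}|\le Kn^{-1}\sum_{k\le n}|A_k|\,|\eta_t|\le Kn^{-\beta}|\eta_t|.\tag{8}$$
Let $\delta=m^{-1/2}n^{-\gamma D/4}$, and let $U$ be uniform on $[0,1]^2$ and independent of everything else. Define, coordinatewise,
$$\hat\tau=\delta\lfloor\tau/\delta+U\rfloor,\qquad \hat\tau^{(t)}=\delta\lfloor\tau^{(t)}/\delta+U\rfloor .$$

Write $\hat x(v)=F_n^{-1}(v)$. The following bounds are uniform in $v\in\mathcal U_n$. With probability tending to one, $\hat x(v)\in J$. There are almost surely no ties, so Lemma 3(b) gives
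$$e_j(v_j):=\tilde F_{nj}(\hat x_j(v))-v_j=-M_{nj}(\hat x_j(v))+O(1/n)=O_P(n^{-1/2}).$$
Hence $\hat x(v)=\tilde F_n^{-1}(v)+O_P(n^{-1/2})$. By (3), the derivative of $\tilde F_{nj}^{-1}-F_j^{-1}$ is $O_P(n^{-D/2})$ near $u_j$. Both $n^{-1/2}$ and $n^{-D/2}m^{-1/2}\log n$ are $o(\delta)$, and therefore
$$\hat x(v)=F^{-1}(v)+\hat\tau+O_P(\delta).\tag{9}$$
In particular $\hat x(v)-\hat x(u)=\tilde O_P(m^{-1/2})$. Lemma 3(a) now gives
$$e_j(v_j)-e_j(u_j)=\tilde O_P(m^{-1/4}n^{-1/2}).\tag{10}$$

*Step 4: a local representation of $C_n$.* We claim that
$$C_n(v)-\tilde C_n(v)-M_n(F^{-1}(v)+\hat\tau)\quad\text{is negligible.}\tag{11}$$
Start from the identity $C_n(v)=\tilde C_n(v+e(v))+M_n(\hat x(v))$. Taylor's formula gives
$$\tilde C_n(v+e(v))=\tilde C_n(v)+\sum_j\tilde C_n^{(j)}(v)e_j(v_j)+O_P(1/n),$$
$$\tilde C^{(1)}_n(v)=\tilde C_n^{(1)}(v_1,u_2)+(v_2-u_2)\tilde c_n(u)+\tilde O_P(1/m).$$
Together with (10), the second formula yields
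$$\tilde C_n^{(1)}(v)e_1(v_1)=\tilde C_n^{(1)}(v_1,u_2)e_1(v_1)+(v_2-u_2)\tilde c_n(u)e_1(u_1)+\tilde O_P(m^{-3/4}n^{-1/2}).$$
This is negligible. The same holds for $j=2$, and $1/n=o((mn)^{-1/2})$.

Up to functions of one variable, $M_n(\hat x(v))$ is the signed increment of $M_n$ over the rectangle with corners $\hat x(u)$ and $\hat x(v)$. The analogous statement holds for $M_n(F^{-1}(v)+\hat\tau)$. By (9), the two increments differ by the signed masses of four rectangles of area $\tilde O_P(\delta m^{-1/2})$. By Lemma 3(a), this difference is
$$\tilde O_P\big((mn)^{-1/2}n^{-\gamma D/8}+n^{-1}\big)=o_P((mn)^{-1/2}).$$
This proves (11).

*Step 5: the Gaussian term.* Define $L_m(x)=m^2P_{m-1,k}(u_1)P_{m-1,\ell}(u_2)$ if $F(x)\in R_{k\ell}\subset\mathcal U_n$, and $L_m(x)=0$ otherwise. Then $0\le L_m\le Km$ and $\int L_m\,dx\le K$. The support of $L_m$ lies within distance $Km^{-1/2}\log n$ of $x^0$. For a deterministic shift $y$, put
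$$\xi_t(y)=(mn)^{-1/2}\big[L_m(X_t-y)-E\{L_m(X_t-y)\mid\mathcal F_{t-1}\}\big].$$
By (11),
$$c_{m,n}(u)-b_m(u)=\mathcal B'(\tilde C_n-C)+\Big(\frac mn\Big)^{1/2}\Big\{\sum_{t=1}^n\xi_t(\hat\tau)+o_P(1)\Big\}.\tag{12}$$
We check the conditions of Lemma 4, with index $y\in\delta\mathbb Z^2$. Only shifts with $|y_j|\le n^{-D/4}+\delta$ occur. Clearly $|\xi_t(y)|\le K(m/n)^{1/2}\to0$.

For these shifts, the conditional expectation in $\xi_t(y)$ is at most $K(1+|Z_t|)^2$. The sum of its squares over $t$, divided by $mn$, is thus $O_P(1/m)$. By Minkowski's inequality, the limit of $\sum_t\xi_t(\hat\tau)^2$ is that of $m^{-1}\int L_m(x-\hat\tau)^2\,dH_n(x)$.

The function $L_m^2$ is a product of two unimodal functions. It is therefore a mixture, with total weight $O(m^2)$, of indicators of rectangles of area $\tilde O(1/m)$. By Lemma 3(a), replacing $H_n$ by $\tilde H_n$ costs $\tilde O_P((m/n)^{1/2})$, uniformly in the shift. Since $\tilde h_n\to h$ uniformly on $J$ in probability,
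$$\sum_t\xi_t(\hat\tau)^2=c(u)\,m\prod_{j=1}^2\sum_kP^2_{m-1,k}(u_j)+o_P(1)=\sigma^2(u)+o_P(1).$$
Here we used $\sum_kP^2_{m,k}(s)\sim\{4\pi ms(1-s)\}^{-1/2}$ [12, Lemma 2].

It remains to bound the influence of a single innovation. Let
$$E_t=\{|X_t-x^0-\tau^{(t)}|\le K'm^{-1/2}\log n\},\qquad \bar\xi_t=K(m/n)^{1/2}\{1_{E_t}+(1+|Z_t|)^2/m\},$$
with $K$ and $K'$ large. The pair $(Z_t,\tau^{(t)})$ is independent of $\varepsilon_t$, so $P(E_t)=\tilde O(1/m)$. Hence
$$\|\bar\xi_t\|_{L^s}=\tilde O\big((m/n)^{1/2}m^{-1/s}\big),\qquad 1\le s\le2 .$$
We always have $|\xi_t(\hat\tau^{(t)})|\le\bar\xi_t$. By (8), we also have $|\xi_t(\hat\tau)|\le\bar\xi_t$ when $|\eta_t|\le n^\beta m^{-1/2}$.

The variable $\bar\xi_t$ does not depend on $U$. Given all the innovations, $\hat\tau\ne\hat\tau^{(t)}$ has probability at most $Kn^{-\beta}|\eta_t|/\delta$. The Hölder and Markov inequalities, with $p\ge2/D$, give
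$$\begin{aligned}
\sum_tE\Big[\big(|\xi_t(\hat\tau)|+|\xi_t(\hat\tau^{(t)})|\big)1_{\{\hat\tau\ne\hat\tau^{(t)}\}}\Big]
&\le \frac{Kn^{-\beta}}{\delta}\sum_tE(\bar\xi_t|\eta_t|)+K(mn)^{1/2}P(|\eta_0|>n^\beta m^{-1/2})\\
&=\tilde O\big(n^{-D/2+\gamma D/4}m^{1/p}\big)+O\big((m/n)^{1/2}\big).
\end{aligned}$$
This tends to zero because $m^{1/p}\le n^{(1-\gamma)D/2}$.

Finally, let $Y=\exp(i\langle\lambda,S_n\rangle)$, where $\lambda$ is fixed and $S_n$ is the vector of Lemma 1. Let $Y^{(t)}$ be its value when $\eta_t$ is replaced by $0$. By that lemma,
$$\sum_tE\big(\bar\xi_t|Y-Y^{(t)}|\big)\le Kn^{-1/2}\sum_t\|\bar\xi_t\|_{L^{4/3}}=\tilde O(m^{-1/4})\to0 .$$
Lemma 4 shows that $\sum_t\xi_t(\hat\tau)$ converges to $\sigma(u)W$ jointly with $S_n$, and that the two limits are independent. The assertions about $c_{m,n}$ now follow from (4), (6), (7) and (12).

For known marginals, write $C_n^0-C=(\tilde H_n-H)\circ F^{-1}+M_n\circ F^{-1}$. Apply Lemma 2 to the first term, and Step 5 with shift $0$ to the second. This completes the proof. ∎

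**Remark 3.** Assume (M) and let $m\sim n^\alpha$ with $0<\alpha<1$. The rank-based estimator satisfies (2) if $\alpha>1-2D$, and the known-marginal version does so if $\alpha>1-D$. These conditions are also necessary when $\Psi_2^{(1,2)}(u)$, respectively $\Psi_0^{(1,2)}(u)$, is nondegenerate.

**Remark 4.** Some condition such as (M) is needed for the improvement. Let $r=1$, and let $p_z$ have standard normal marginals and the Farlie–Gumbel–Morgenstern copula with parameter $\tanh z$. Then (A2) holds and $\Psi_1=\Psi_0\ne0$. In general, Theorem 1(a) shows that the term of order $n^{-D/2}$ disappears exactly when $A^\top\nabla_zc[h_z](u)=0$ at $z=0$.

## 3. Asymptotic distribution of the empirical copula

The same cancellation occurs for $C_n$, uniformly on the unit square. We use the condition of Segers [17].

**(A3)** For $j=1,2$, the derivative $C^{(j)}$ exists and is continuous on $\{u\in[0,1]^2:0<u_j<1\}$.

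We set $C^{(j)}=0$ elsewhere. In the setting of Remark 1, (A3) is automatic if both coordinates are of location type. By dominated convergence it also holds with scale coordinates if the state is Gaussian and the noise is normal or Student.

**Theorem 2.** *Assume (A1)–(A3). The following convergences hold weakly in $\ell^\infty([0,1]^2)$.*

*(a) $n^{D/2}(C_n^0-C)\rightsquigarrow\Psi_0$ and $n^{D/2}(C_n-C)\rightsquigarrow\Psi_1$.*

*(b) If (M) holds and $D<1/2$, then $n^D(C_n-C)\rightsquigarrow\Psi_2$.*

*(c) If (M) holds and $D>1/2$, then, uniformly on $[0,1]^2$,*
$$C_n-C=\mathcal D(H_n-H)+o_P(n^{-1/2}).\tag{13}$$
*Moreover, $n^{1/2}(C_n-C)$ converges to a centered Gaussian process. Its covariance is the absolutely convergent series $\sum_{t\in\mathbb Z}\operatorname{Cov}(\iota_0(u),\iota_t(v))$, where*
$$\iota_t(u)=1\{F(X_t)\le u\}-\sum_jC^{(j)}(u)1\{F_j(X_{tj})\le u_j\}.$$

**Remark 5.** Formula (13) is Stute's representation with a weaker remainder. Its three terms are in general of order $n^{-D/2}$, but their sum is of order $n^{-1/2}$. For $D<1/2$ the representation gives the wrong limit: by (17) below, $n^D\mathcal D(H_n-H)$ converges to the expression for $\Psi_2$ with $\Lambda$ in place of $\Lambda-NN^\top$.

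**Proof.** We use the following result [5, Theorem 2.4]. Consider the map $G\mapsto G(G_1^{-1},G_2^{-1})$ on distribution functions on $[0,1]^2$ whose marginals vanish at $0$. Under (A3), it is Hadamard differentiable at $C$, tangentially to the continuous functions that vanish at $(1,1)$ and on the two lower edges. Its derivative is
$$G\mapsto G(u)-C^{(1)}(u)G(u_1,1)-C^{(2)}(u)G(1,u_2).$$

By Lemmas 2 and 3(b), $H_n-H=\sum_a\bar Z_{na}\partial_aH+o_P(n^{-D/2})$ uniformly. Part (a) follows from Lemma 1 and the delta method.

Now assume (M). We transform the data by the random increasing maps $F_{\bar Z_n}$, which leaves the ranks unchanged. The transformed data have empirical distribution function $G_n=H_n\circ F_{\bar Z_n}^{-1}$, and the map above sends $G_n$ to $C_n$. With probability tending to one,
$$G_n-C=(M_n+I\Delta_n)\circ F_{\bar Z_n}^{-1},\qquad \Delta_n=\tilde h_n-h_{\bar Z_n}.\tag{14}$$
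Also, $F\circ F_{\bar Z_n}^{-1}$ tends uniformly to the identity in probability.

If $D<1/2$, Lemmas 1–3 show that $n^D(M_n+I\Delta_n)$ converges weakly to $\frac12\sum\Xi_{ab}\partial_a\partial_bH$. This limit is continuous on $[-\infty,\infty]^2$. Hence (14) and the delta method give (b).

If $D>1/2$, Lemma 2 gives $M_n+I\Delta_n=M_n+Ir_n+o_P(n^{-1/2})$, where
$$(M_n+Ir_n)(x)=\frac1n\sum_{t=1}^n\Big[1\{X_t\le x\}-H(x)-\sum_aZ_{ta}\,\partial_aH(x)\Big].$$
After multiplication by $n^{1/2}$, this process is asymptotically equicontinuous. For $M_n$ this is Lemma 3(b), and for $Ir_n$ it follows from (3) and $\|r_n\|=O_P(n^{-1/2})$.

Denote the summands by $Y_t(x)$. By (16) with $\nu=1$,
$$\sum_{k\ge0}\big\|E(Y_k(x)\mid\mathcal F_0)-E(Y_k(x)\mid\mathcal F_{-1})\big\|_{L^2}<\infty .$$
For centered, stationary, adapted functions of an i.i.d. sequence, this condition implies absolutely summable covariances and the central limit theorem [10]. With the Cramér–Wold device we obtain weak convergence of the process.

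By equicontinuity, $F^{-1}_{\bar Z_n}$ may be replaced by $F^{-1}$ in (14). The delta method gives $C_n-C=\mathcal D(M_n+Ir_n)+o_P(n^{-1/2})$. Finally, (M), (A3) and the chain rule give $\mathcal D\partial_aH=0$ on the whole square. This proves (c). ∎

## 4. Optimal order and optimal rate

Assume (M) and the conditions of Theorem 1. The weights in (1) define a probability law with mean $u+O(1/m)$ and variance $O(1/m)$, and $c$ is twice continuously differentiable near $u$. Hence $b_m(u)=c(u)+O(1/m)$, and
$$c_{m,n}(u)-c(u)=O_P\big(m^{-1}+(m/n)^{1/2}+n^{-D}\big).$$
The order $m\asymp n^{1/3}$ found in [12] thus gives the rate $n^{-\min(D,1/3)}$, without knowledge of $D$.

There is also a consequence for inference. Let $m\sim n^\alpha$ with $\max(1/3,1-2D)<\alpha<1$. The usual confidence interval for independent data, based on (2) with $c_{m,n}(u)$ substituted in $\sigma(u)$, then has its nominal asymptotic coverage. If in addition $\alpha<1-D$ and $\Psi_0^{(1,2)}(u)$ is nondegenerate, the same interval computed with the true marginals has coverage tending to zero. An example is $D=\alpha=0.4$.

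We now show that the term $n^{-D}$ cannot be removed by another estimator.

**Theorem 3.** *Consider a location–scale model as in Remark 1 that satisfies (A1) with $D<1/2$. Assume that $\eta_0$ is Gaussian and independent of $\varepsilon_0$. Assume also that the spectral density matrix of $(Z_t)$ has smallest eigenvalue at least $k_0|\omega|^{D-1}$ for $0<|\omega|\le\pi$, where $k_0>0$. Let $F^{-1}(u)$ be interior to $J$.*

*For every sufficiently small $\theta>0$, there are $\delta_0>0$ and two sequences of location–scale models $P_n^+$ and $P_n^-$, with copulas $C^\pm_{[n]}$ and copula densities $c^\pm_{[n]}$, such that the following statements hold.*

*(a) The models are obtained by appending to each $A_k$ a column of norm at most $\theta k^{-\beta}$. They have the same marginals as each other. Their laws for $(X_1,\dots,X_n)$ are contiguous to the original law.*

*(b) With the infimum over all estimators, including those that use the marginals,*
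$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \max_\pm P_n^\pm\big(|\hat T-C^\pm_{[n]}(u)|\ge\delta_0n^{-D}\big)\ge\frac14 .$$
*The same holds for $c^\pm_{[n]}(u)$ if $\partial_1\partial_2h(F^{-1}(u))\ne0$.*

*(c) Under $P_n^\pm$, we have $C_n(u)-C^\pm_{[n]}(u)=O_P(n^{-D})$ if the original model satisfies (A3). We have $c_{m,n}(u)-c^\pm_{[n]}(u)=O_P(n^{-D})$ if $D\le1/3$ and $m\asymp n^{1/3}$.*

**Proof.** Let $\eta_t'$ be new independent standard normal variables, and put
$$\zeta_t=\theta n^{-\beta}\sum_{k=1}^{n}\min\Big(\frac kn,1-\frac kn\Big)\eta'_{t-k},\qquad Z_t^\pm=Z_t+\zeta_t(1,\pm1)^\top .$$
Let $P_n^\pm$ be the model with state $Z_t^\pm$. The bound on the new column is immediate. The marginals of the two models agree because $\zeta_t$ is symmetric. Moreover,
$$v_n:=E\zeta_t^2\sim\theta^2n^{-D}/12,\qquad E(\zeta_t-\zeta_{t-1})^2\le\theta^2n^{-D-2}.\tag{15}$$

Let $\Sigma$ be the covariance matrix of $(Z_1,\dots,Z_n)$. Let $(y_t)_{t\in\mathbb Z}$ be a finitely supported sequence in $\mathbb R^2$ with Fourier transform $\hat y$, and put $\mathbf y=(y_1,\dots,y_n)$. Parseval's identity, the Cauchy–Schwarz inequality and the spectral assumption give
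$$\mathbf y^\top\Sigma^{-1}\mathbf y=\sup_{\mathbf a\neq0}\frac{(\mathbf a^\top\mathbf y)^2}{\mathbf a^\top\Sigma\,\mathbf a}\le K\int_{-\pi}^\pi|\hat y(\omega)|^2|\omega|^{1-D}d\omega\le Kn^{D-1}\sum_t\big(|y_t|^2+n^2|y_t-y_{t-1}|^2\big).$$
The last step uses $|\omega|^{1-D}\le n^{D-1}(1+n^2\omega^2)$.

Take $y_t=\chi(t/n)\zeta_t(1,\pm1)^\top$, where $\chi$ is Lipschitz, equals $1$ on $[0,1]$ and vanishes outside $[-1,2]$. By (15), the expectation of the bound is at most $K\theta^2$. The Kullback–Leibler divergence for a Gaussian shift by $\mathbf y$ is $\frac12\mathbf y^\top\Sigma^{-1}\mathbf y$. By convexity and data processing, the divergence of the sample law under $P_n^\pm$ from the original sample law is therefore at most $K\theta^2$. Bounded divergence implies contiguity, which proves (a). By Pinsker's inequality, the total variation distance between the two new sample laws is at most $1/2$ for small $\theta$.

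The stationary densities of the new models satisfy, in $\mathcal H$,
$$h^\pm=E\,h_{\zeta_0(1,\pm1)}=h+\tfrac12v_n(\partial_1\pm\partial_2)^2h+o(v_n).$$
Their marginals coincide and converge to $F_1,F_2$. With $x=F^{-1}(u)$, it follows that
$$C^+_{[n]}(u)-C^-_{[n]}(u)=2v_n\,\partial_1\partial_2H(x)+o(v_n),\qquad c^+_{[n]}(u)-c^-_{[n]}(u)=\frac{2v_n\,\partial_1\partial_2h(x)}{F_1'(x_1)F_2'(x_2)}+o(v_n).$$
In a location–scale model, $\partial_1\partial_2H(x)$ equals $h(x)$ times the product of the scale coordinates of $x$, so it is nonzero. The two targets in (b) are thus more than $2\delta_0n^{-D}$ apart, for some $\delta_0>0$ and all large $n$. Any test between the two models has error probabilities summing to at least $1/2$. This gives (b).

Finally, $\|h^\pm-h\|=O(n^{-D})$, so the targets differ from $C(u)$ and $c(u)$ by $O(n^{-D})$. Part (c) follows from Theorems 1 and 2 and contiguity. ∎

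## Appendix

Lemmas 1–3 assume (A1) and (A2) and use the notation of the proof of Theorem 1. The convergence in Lemma 1 is classical [20,6], and we recall its proof.

**Lemma 1.** *Put $S_n=(n^{D/2}\bar Z_n,\,n^DQ_n)$ if $D<1/2$, and $S_n=n^{D/2}\bar Z_n$ otherwise. Then $S_n$ converges in distribution to $(N,\Lambda)$, respectively to $N$. If $S_n^{(t)}$ is its value when $\eta_t$ is replaced by $0$, then*
$$\max_{1\le t\le n}\|S_n-S_n^{(t)}\|_{L^4}=O(n^{-1/2}).$$

**Proof.** The diagonal part of $Q_n$ is $n^{-1}\sum_t\sum_kA_k(\eta_{t-k}\eta_{t-k}^\top-\mathrm{Id})A_k^\top$. It is $O_P(n^{-1/2})$, since $\sum|A_k|^2<\infty$. The rest of $S_n$ consists of linear forms and off-diagonal quadratic forms in the variables $n^{-1/2}\eta_i$.

View their coefficients as step functions of $i/n$. Since $k^\beta A_k\to A$, dominated convergence shows that these functions converge in $L^2$ to the kernels defining $N$ and $\Lambda$. The second moment of each form is at most a constant times the squared $L^2$ norm of its kernel. We may therefore approximate the kernels by finite linear combinations of indicators of intervals, or of products of disjoint intervals. For such kernels the convergence follows from the multivariate central limit theorem.

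Replacing $\eta_t$ by $0$ changes $\bar Z_n$ by at most $Kn^{-\beta}|\eta_t|$, and $D/2-\beta=-1/2$. For $D<1/2$, the change in $nQ_n$ has two parts. The first is bounded by $K|\eta_t|^2$. The entries of the second are finite sums of products of a coordinate of $\eta_t$ and a linear form in the other innovations. By the Marcinkiewicz–Zygmund inequality, the squared $L^4$ norm of such a form is at most
$$K\sum_{k,\ell\le n}(k\ell)^{-\beta}(1+|k-\ell|)^{-D}\le Kn^{1-2D}.$$
Multiplying the resulting bounds by $n^{D-1}$ gives the claim. ∎

**Lemma 2.** *Let $r_n=\tilde h_n-h-\sum_a\bar Z_{na}\partial_ah$ and $\Delta_n=\tilde h_n-h_{\bar Z_n}$. In the norm of $\mathcal H$ we have $r_n=o_P(n^{-D/2})$, and:*

*(a) if $D<1/2$, then $\Delta_n=\frac12\sum_{a,b}(Q_n-\bar Z_n\bar Z_n^\top)_{ab}\,\partial_a\partial_bh+o_P(n^{-D})$;*

*(b) if $D=1/2$, then $\Delta_n=O_P(n^{-s})$ for every $s<1/2$;*

*(c) if $D>1/2$, then $r_n=O_P(n^{-1/2})$ and $\Delta_n=r_n+o_P(n^{-1/2})$.*

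**Proof.** Define the $\mathcal H$-valued functions
$$\psi_1(z)=p_z-\sum_az_a\partial_ah,\qquad \psi_2(z)=\psi_1(z)-\frac12\sum_{a,b}z_az_b\,\partial_a\partial_bh .$$
Since $EZ_0=0$, the derivatives of $\psi_\nu$ of orders $1,\dots,\nu$ have mean zero when evaluated at $Z_0$.

For $k\ge1$, let $T_k=\sum_{i\ge k}A_i\eta_{k-i}$ and $\rho_k=k^{-D/2}$. Then $\|T_k\|_{L^{10}}\le K\rho_k$. Put $\chi_k(z)=E\psi_\nu(z+Z_k-T_k)$, so that $E(\psi_\nu(Z_k)\mid\mathcal F_0)=\chi_k(T_k)$. The derivatives of $\chi_k$ up to order three are bounded by $K(1+|z|)^2$. Those of orders $1,\dots,\nu$ have mean zero at $T_k$. The mean value theorem therefore gives
$$\|\nabla^\nu\chi_k(z)\|=\|\nabla^\nu\chi_k(z)-E\nabla^\nu\chi_k(T_k)\|\le K(|z|+\rho_k)(1+|z|)^2 .$$
If $\nu=2$, repeat the argument for $\nabla\chi_k$, using this bound. In both cases,
$$\|\nabla\chi_k(z)\|\le K(|z|+\rho_k)^\nu(1+|z|)^2 .$$

Let $T_k'$ be $T_k$ with $\eta_0$ replaced by an independent copy. Jensen's inequality, followed by Hölder's inequality with at most five factors in $L^{10}$, gives
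$$\begin{aligned}
\vartheta_k&:=\big\|E(\psi_\nu(Z_k)\mid\mathcal F_0)-E(\psi_\nu(Z_k)\mid\mathcal F_{-1})\big\|_{L^2}\\
&\le\|\chi_k(T_k)-\chi_k(T_k')\|_{L^2}\le K|A_k|\rho_k^\nu\le Kk^{-\{1+(\nu+1)D\}/2}.
\end{aligned}\tag{16}$$

Martingale differences are orthogonal. Hence the covariance at lag $j$ of the sequence $\psi_\nu(Z_t)$, taken in the inner product of $\mathcal H$, is at most $\sum_k\vartheta_k\vartheta_{k+j}$ in absolute value. Its centered average is therefore $O_P(n^{-s/2})$ whenever $0<s<1$ and $s\le(\nu+1)D$. It is $O_P(n^{-1/2})$ if $(\nu+1)D>1$.

For $\nu=1$ this centered average is $r_n$. For $\nu=2$ and $D<1/2$, choose $2D<s<\min(3D,1)$ to get
$$r_n=\frac12\sum_{a,b}(Q_n)_{ab}\,\partial_a\partial_bh+o_P(n^{-D}).\tag{17}$$
Taylor's formula for $z\mapsto h_z$ gives $\Delta_n=r_n-\frac12\sum_{a,b}\bar Z_{na}\bar Z_{nb}\,\partial_a\partial_bh+O_P(n^{-3D/2})$. All the assertions follow. ∎

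**Lemma 3.** *(a) With probability tending to one, for all rectangles $R\subset J$ and all intervals $E\subset J_j$,*
$$|M_n(R)|\le K\log n\,\{(|R|/n)^{1/2}+1/n\},\qquad |M_{nj}(E)|\le K\log n\,\{(|E|/n)^{1/2}+1/n\},$$
*where $|R|$ is the area and $|E|$ the length.*

*(b) The process $n^{1/2}M_n$ is bounded in probability in the supremum norm, and asymptotically uniformly equicontinuous on $[-\infty,\infty]^2$.*

**Proof.** For a fixed set $E\subset\mathbb R^2$, the variable $nM_n(E)$ is a sum of martingale differences bounded by one. Their total conditional variance is at most $n\tilde H_n(E)$. Freedman's inequality [8] gives
$$P\big(|M_n(E)|>y,\ \tilde H_n(E)\le v\big)\le2\exp\Big\{-\frac{ny^2}{2(v+y)}\Big\}.\tag{18}$$
We work on the event $\|\tilde h_n\|\le\|h\|+1$, whose probability tends to one.

(a) By (3), $\tilde H_n(R)\le K|R|$ for $R\subset J$. Apply (18) and a union bound to the $O(n^4)$ rectangles with corners on a grid of mesh of order $1/n$. Any other rectangle lies between two grid rectangles, the smaller possibly empty, whose $\tilde H_n$-masses differ by $O(1/n)$. Monotonicity gives the first bound. The second is proved in the same way.

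(b) At level $k$, divide each axis into $2^k$ intervals of equal mass under the corresponding marginal of $\varrho$. By (3), the lower quadrants at two neighboring grid points differ by a set of $\tilde H_n$-mass at most $K2^{-k/2}$.

Let $k_n=\lceil2\log_2n\rceil$. For $k\le k_n$, (18) shows that all increments of $n^{1/2}M_n$ between neighbors at level $k$ are at most $2^{-k/8}$, except with probability $K4^k\exp(-2^{k/8}/K)$. Inside a cell of level $k_n$, monotonicity bounds $n^{1/2}M_n$ between its values at the lower and upper corners, up to $O(n^{-1/2})$.

Chain from a fixed level $k^*$ to $k_n$. The oscillation over adjacent cells of level $k^*$ is at most $K2^{-k^*/8}+o(1)$, except with probability $K\sum_{k\ge k^*}4^k\exp(-2^{k/8}/K)+o(1)$. Letting $k^*\to\infty$ proves equicontinuity. Boundedness follows, because $n^{1/2}M_n(x)$ is centered with variance at most one for each $x$. ∎

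The last lemma adapts McLeish's product argument [15] to an index that may depend on the whole sample.

**Lemma 4.** *Let $(\omega_t)_{t\le n}$ and $U$ be independent. For each $y$ in a countable set, let $\xi_1(y),\dots,\xi_n(y)$ be martingale differences for the filtration generated by the $\omega_t$, with $|\xi_t(y)|\le\epsilon_n\to0$. Let the index $\hat y$ and the variable $Y$ be functions of $(\omega_t)_{t\le n}$ and $U$. Let $\hat y^{(t)}$ and $Y^{(t)}$ be such functions that do not involve $\omega_t$, and let $|Y|,|Y^{(t)}|\le1$. All these objects may depend on $n$. Assume that $\sum_t\xi_t(\hat y)^2$ tends in probability to a constant $\sigma^2$, and that*
$$\sum_{t=1}^nE\Big[\big(|\xi_t(\hat y)|+|\xi_t(\hat y^{(t)})|\big)1_{\{\hat y\ne\hat y^{(t)}\}}+|\xi_t(\hat y^{(t)})|\,|Y-Y^{(t)}|\Big]\to0.\tag{19}$$
*Then, for every real $s$,*
$$E\big[Ye^{is\sum_t\xi_t(\hat y)}\big]-e^{-s^2\sigma^2/2}\,EY\to0 .$$

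**Proof.** Multiply $\xi_t(y)$ by the predictable indicator of $\{\sum_{k<t}\xi_k(y)^2\le\sigma^2+1\}$. This preserves the assumptions, and it changes the sum at $\hat y$ with probability tending to zero. After this change, the products $\Pi_t(y)=\prod_{k\le t}\{1+is\xi_k(y)\}$ are bounded uniformly in $n$, $t$ and $y$. Telescoping gives
$$E\big[Y\{\Pi_n(\hat y)-1\}\big]=is\sum_{t=1}^nE\big[Y\,\Pi_{t-1}(\hat y)\,\xi_t(\hat y)\big].$$

In the $t$-th term, replace $(Y,\hat y)$ by $(Y^{(t)},\hat y^{(t)})$. By (19), the total error tends to zero. After the replacement each term vanishes, as is seen by integrating over $\omega_t$ with all other variables fixed. Hence $E[Y\Pi_n(\hat y)]-EY\to0$.

Finally, $e^{ix}=(1+ix)\exp\{-x^2/2+O(|x|^3)\}$ as $x\to0$. Therefore
$$e^{is\sum_t\xi_t(\hat y)}-e^{-s^2\sigma^2/2}\,\Pi_n(\hat y)\to0$$
in probability. This difference is bounded, so it also tends to zero in $L^1$. ∎
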